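\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\bm{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{corollary}[theorem]{\sc Corollary}
\newtheorem{lemma}{\sc Lemma}

\title{\bf Spatial Scalar-on-Function Quantile Regression Without Endogeneity Correction: Consistency and Network-Dependent Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial scalar-on-function quantile regression is fitted with instrumental variables because the spatial lag of the response is endogenous. This paper studies what happens when the check loss is minimized with no correction. We first show that the structural and reduced forms of the model agree only if the spatial parameter $\rho$ is constant across quantiles and, apart from countably many values of $\rho$, the errors are Cauchy. We then prove that, on sparse networks, uncorrected median regression is consistent for $\rho$ if and only if the errors have an infinite mean. Cauchy errors lie on the boundary between the two cases. For them, the estimator converges at every quantile level at the rate $n^{1-\kappa}$, where $\kappa$ is the ratio of the feedback of a shock to its spillover. The limit law is the exponential of a stable variable of index one. If no spatial weight exceeds $1/2$, this rate is faster than the $\sqrt n$ rate available for instrumental variable estimators, and the coefficient function is estimated to first order as if $\rho$ were known.
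\end{abstract}

\section{Introduction}\label{sec1}

Functional data analysis treats a whole curve as a single observation \citep{RS}, and one of its basic tasks is to explain a scalar response by such a curve. When the units are located in space, it is common to add a weighted average of neighboring responses as a regressor. This spatial lag depends on the error of the equation in which it appears, so least squares is in general inconsistent \citep{Whittle,Ord}. The known exception is a dense network, in which each unit has a diverging number of neighbors \citep{Lee}.

Quantile regression \citep{KB} faces the same difficulty, and the usual remedy is instrumental variables \citep{KM,CH,SY}. \citet{Mutis} brought this approach to functional predictors. With an intercept $\alpha_\tau$ added, their spatial scalar-on-function quantile regression model (SSoFQRM) gives two expressions for the $\tau$th quantile of the response vector $Y$:
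\begin{equation}\label{eq1}
\rho_\tau \W Y+\alpha_\tau+\int_{\mathcal I}\X(u)\beta_\tau(u)\,du
\quad\text{and}\quad
(\mathbb I_n-\rho_\tau\W)^{-1}\Big\{\alpha_\tau+\int_{\mathcal I}\X(u)\beta_\tau(u)\,du\Big\}.
\end{equation}
Here $\W=(w_{ij})$ is a nonnegative $n\times n$ matrix with zero diagonal and unit row sums. The first expression is used for estimation and the second for prediction limits. Those authors write down the direct minimizer of the check loss, set it aside on grounds of endogeneity, and give $\sqrt n$ limit theorems for two instrumental variable estimators.

\citet{Fidan} point out that quantiles need not commute with the spatial inverse. It is therefore natural to ask which data satisfy both parts of \eqref{eq1}, and whether such data need instruments at all. We find that the errors must essentially be Cauchy, and that the direct estimator is then consistent.

Heavy tails are known to accelerate estimation in time series. \citet{DKL} obtain rates faster than $\sqrt n$ for least absolute deviations in causal autoregressions, where the regressor is independent of the current error. \citet{ACD} treat noncausal autoregressions by a likelihood that includes the Jacobian term. In both cases the rate is set by the tail of the errors. In spatial models, Cauchy errors have served to illustrate the robustness of instrumental variable quantile regression \citep{Dai}. We know of no limit theory for the uncorrected spatial estimator under heavy tails.

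This study supplies such a theory. Uncorrected median regression is consistent precisely when the errors have no mean, and this requires no regularity of the tails. For tails of order $1/t$, endogeneity survives as a loss in the exponent of the rate. The exponent varies continuously with the spatial parameter and the network. For Cauchy errors we also obtain the limit distribution, which is supported on the positive half-line.

Section~\ref{sec2} characterizes the models that satisfy \eqref{eq1}. Section~\ref{sec3} presents the asymptotic results, Section~\ref{sec4} evaluates the rate for several networks, and Section~\ref{sec5} concludes. Conditions and proofs are collected in the supplement.

\section{The model and its reduced form}\label{sec2}

We condition throughout on the curves $\X_1,\dots,\X_n$, which belong to a set $\mathcal K\subset\mathcal L^2(\mathcal I)$. Put $h_\tau(x)=\alpha_\tau+\int_{\mathcal I}x(u)\beta_\tau(u)\,du$. As in \citet{SY}, we read the first expression in \eqref{eq1} structurally:
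\begin{equation}\label{eq2}
Y_i=\rho_{U_i}(\W Y)_i+h_{U_i}(\X_i),\qquad i=1,\dots,n.
\end{equation}
The ranks $U_i$ are independent and uniform on $(0,1)$, and the map $\tau\mapsto\rho_\tau(\W Y)_i+h_\tau(\X_i)$ is almost surely strictly increasing. The second expression in \eqref{eq1} is correct if
\begin{equation}\label{eq3}
\Pr\Big[Y_i\le\sum_j\{(\mathbb I_n-\rho_\tau\W)^{-1}\}_{ij}\,h_\tau(\X_j)\Big]=\tau
\quad\text{for all } i \text{ and } \tau .
\end{equation}
The next theorem describes when the two requirements can be met together.

\begin{theorem}\label{th:0}
Let $n\ge2$ and let $\W$ be irreducible. Suppose that the coefficients are continuous in $\tau$, that $0<\inf\rho_\tau\le\sup\rho_\tau<1$, and that \eqref{eq2} and \eqref{eq3} hold for every choice of curves in $\mathcal K$. Then $\rho_\tau$ equals a constant $\rho$. If $\rho$ lies outside a countable set determined by $\W$, then
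\begin{equation}\label{eq4}
h_\tau(x)=\mu(x)+\sigma(x)\tan\{\pi(\tau-1/2)\},\qquad x\in\mathcal K,
\end{equation}
for affine functionals $\mu$ and $\sigma$ with $\sigma>0$ on $\mathcal K$. Conversely, \eqref{eq4} with any constant $\rho\in(0,1)$ implies \eqref{eq3}.
\end{theorem}

Thus $\beta_\tau$ may vary with $\tau$, but only through a Cauchy scale. We embed this case in the location-scale model
\begin{equation}\label{eq5}
Y_i=\rho(\W Y)_i+\mu_i+\sigma_i\epsilon_i,\qquad \mu_i=\mu(\X_i),\quad\sigma_i=\sigma(\X_i).
\end{equation}
Here $\rho\in(0,1)$ is fixed, and the $\epsilon_i$ are independent with a continuous distribution function $F$ that does not depend on $n$.

\section{Parameter estimation}\label{sec3}

\subsection{The direct estimator based on functional principal components}

Let $\widehat\phi_1,\dots,\widehat\phi_M$ be the leading empirical eigenfunctions of the curves. Let $z_i\in\mathbb R^{M+1}$ consist of a one followed by the $M$ scores of $\X_i$. Fix $\tau\in(0,1)$ and write $\varphi_\tau(y)=y\{\tau-\ind(y<0)\}$. The direct estimator is any
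\begin{equation}\label{eq6}
(\widehat\rho_\tau,\widehat\theta_\tau)\in
\operatorname*{arg\,min}_{r\in\mathbb R,\ \theta\in\mathbb R^{M+1}}
\sum_{i=1}^n\varphi_\tau\{Y_i-r(\W Y)_i-z_i^\top\theta\}.
\end{equation}
The last $M$ entries of $\widehat\theta_\tau$ are the coordinates of $\widehat\beta_\tau$ in the basis $(\widehat\phi_m)$.

The behavior of \eqref{eq6} is governed by the nonnegative matrix $\bm G=\W(\mathbb I_n-\rho\W)^{-1}$. Define
\begin{equation}\label{eq7}
a_{ij}=G_{ij}\sigma_j,\quad d_j=a_{jj},\quad b_j=\sum_{i\ne j}a_{ij},\quad
B_n=\sum_jb_j,\quad \kappa_n=\frac{\sum_jd_j}{B_n}.
\end{equation}
A unit error at site $j$ raises the spatial lag at $j$ by $d_j$, which is its feedback. It raises the other lags by a total of $b_j$, which is its spillover. Let $w^*$ be the supremum of all the weights $w_{ij}$. Since $\bm G=\W+\rho\W\bm G$, we have $G_{jj}=\rho\sum_{i\ne j}w_{ji}G_{ij}$, and hence
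\begin{equation}\label{eq8}
d_j\le\rho w^*b_j,\qquad \kappa_n\le\rho w^*<1 .
\end{equation}

The results use conditions $C_1$--$C_5$ of the supplement. Conditions $C_1$ and $C_3$ concern the network, and hold for row-normalized contiguity matrices of bounded degree. Condition $C_2$ asks for a bounded, nondegenerate design. Condition $C_4$ says that $M$ components represent the $\tau$th quantile exactly. Condition $C_5$ says that the errors have a regular density and that $t\Pr(\pm\epsilon_1>t)\to c_\pm$ with $c_++c_->0$.

\subsection{Consistency}

Put $\tau_*=\min(\tau,1-\tau)$. The following theorem identifies the error laws for which endogeneity destroys consistency.

\begin{theorem}\label{th:1}
Assume $C_1$ and $C_2$.
\begin{itemize}
\item[(i)] If $\E|\epsilon_1|=\infty$, $C_3$ holds and $\rho w^*(1-\tau_*)<\tau_*$, then $\widehat\rho_\tau\xrightarrow{p}\rho$.
\item[(ii)] If $\E|\epsilon_1|<\infty$ and $C_4$ holds, then $\Pr(\widehat\rho_\tau\ge\rho+c)\to1$ for some $c>0$.
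\end{itemize}
In particular, under $C_1$--$C_4$, $\widehat\rho_{1/2}$ is consistent if and only if $\E|\epsilon_1|=\infty$.
\end{theorem}

Section~\ref{sec4} shows that the threshold for $\tau$ in (i) cannot be moved.

\subsection{Rate of convergence and limit distribution}

We now turn to tails of order $1/t$. Put $\lambda_\tau=\tau c_++(1-\tau)c_-$.

\begin{theorem}\label{th:2}
Assume $C_1$, $C_2$, $C_4$ and $C_5$, and suppose that $\kappa_n\lambda_\tau/\lambda_{1-\tau}\to\kappa<1$. Then $\kappa>0$, $\Pr(\widehat\rho_\tau>\rho)\to1$, and
\[
\frac{\log(\widehat\rho_\tau-\rho)}{\log n}\xrightarrow{p}-(1-\kappa).
\]
\end{theorem}

The factor $\lambda_\tau/\lambda_{1-\tau}$ equals one at the median, and at every level if $c_+=c_-$. For example, normal errors with any fixed positive proportion of Cauchy contamination give the same exponent as Cauchy errors.

An informal explanation is as follows. Overstating $\rho$ by $\delta$ shrinks the residual at the site of every large error. It damages the fit at other sites only when that error exceeds about $1/\delta$. The errors range in size from $1$ to about $n$, and each order of magnitude contributes equally to their sum. The gain and the damage therefore balance when $\kappa\log n=\log(n\delta)$.

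For Cauchy errors we can give the limit law and dispense with $C_4$. Let $\theta_n$ solve
\begin{equation}\label{eq9}
\sum_i\big[\tau-F\{(z_i^\top\theta_n-\mu_i)/\sigma_i\}\big]z_i=0 .
\end{equation}
Put $m_i=\mu_i-z_i^\top\theta_n$, $r_i=(m_i^2+\sigma_i^2)^{1/2}$ and $\nu_i=\sum_jG_{ij}\mu_j$. With $0\log0=0$, define
\begin{align*}
V_n&=\sum_j\{b_j\varphi_\tau(-\epsilon_j)-d_j\varphi_\tau(\epsilon_j)\},\\
\Gamma_n&=\frac1{B_n}\sum_i\Big[\sum_{j\ne i}a_{ij}\log\frac{a_{ij}}{r_i}+d_i\log\frac{r_i}{\sigma_i}
-\nu_i\Big\{\arctan\frac{m_i}{\sigma_i}+\pi\Big(\tau-\frac12\Big)\Big\}\Big].
\end{align*}
For Cauchy errors under $C_4$, the term in $\nu_i$ vanishes and $r_i=\sigma_i/\sin(\pi\tau)$. Finally, with $\gamma_E$ denoting Euler's constant, let
\begin{gather*}
\omega_j^+=\frac{n\{(1-\tau)b_j-\tau d_j\}}{B_n},\qquad
\omega_j^-=\frac{n\{\tau b_j-(1-\tau)d_j\}}{B_n},\qquad
\varsigma_n=\frac1n\sum_{j,\pm}|\omega_j^\pm|,\\
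\log\Omega_n=(1-\kappa_n)(\log\pi+\gamma_E-1)+\frac1n\sum_{j,\pm}\omega_j^\pm\log|\omega_j^\pm|-\Gamma_n .
\end{gather*}

\begin{theorem}\label{th:3}
Assume $C_1$ and $C_2$, and let the errors be standard Cauchy. For every $\tau\in(0,1)$, the deterministic sequences $\Gamma_n$, $\varsigma_n$ and $\log\Omega_n$ are bounded,
\begin{equation}\label{eq10}
\widehat\rho_\tau-\rho=\{1+o_p(1)\}\exp(-\Gamma_n-\pi V_n/B_n),
\end{equation}
and $\log\{n^{1-\kappa_n}(\widehat\rho_\tau-\rho)\}=O_p(1)$. If $\kappa_n\to\kappa$ and $\varsigma_n\to\varsigma$, then
\[
\Omega_n^{-1}n^{1-\kappa_n}(\widehat\rho_\tau-\rho)\xrightarrow{d}e^{-\Lambda},\qquad
\E e^{\ii t\Lambda}=\exp\Big\{-\frac\pi2\varsigma|t|-\ii(1-\kappa)t\log|t|\Big\}.
\]
\end{theorem}

The variable $\Lambda$ is stable with index one and skewness $(1-\kappa)/\varsigma$. At the median the skewness equals one. The curves may have infinite rank and may be spatially dependent, since truncation to $M$ components changes only the constant $\Gamma_n$. The theorem also allows $\beta_\tau\equiv0$, in which case lagged curves are useless as instruments.

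By \eqref{eq8}, the rate is faster than $\sqrt n$ for every $\rho\in(0,1)$ as soon as $w^*\le1/2$. This has a consequence for the coefficient function. Let $\widetilde\beta_\tau$ be the infeasible estimator obtained by fixing $r=\rho$ in \eqref{eq6}.

\begin{corollary}\label{cor}
Suppose that $\kappa<1/2$ in Theorem~\ref{th:2}, or that $\limsup\kappa_n<1/2$ in Theorem~\ref{th:3}. Then $\sqrt n\,\|\widehat\beta_\tau-\widetilde\beta_\tau\|_{\mathcal L^2}\xrightarrow{p}0$.
\end{corollary}

\section{Examples}\label{sec4}

Suppose first that the sites form groups of a fixed size $k\ge2$, with weights $1/(k-1)$ inside each group. The bound $d_j\le\rho w^*b_j$ is then an equality, so $\kappa_n=\rho/(k-1)$. For pairs, the Cauchy rate is $n^{1-\rho}$, and every exponent in $(0,1)$ occurs. For pairs with $\sigma_i=1$ and $\tau=1/2$, under $C_4$, \eqref{eq10} reduces to
\[
\widehat\rho_{1/2}-\rho=\{1+o_p(1)\}(1-\rho^2)\exp\Big\{-\frac{\pi(1-\rho)}{2n}\sum_j|\epsilon_j|\Big\}.
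\]

Groups also show that the threshold in Theorem~\ref{th:1}(i) is sharp. If the errors are positive with infinite mean and $\rho w^*\tau>1-\tau$, then $V_n\le-c\sum_j\epsilon_j$ for some $c>0$. Relations \eqref{S4}, \eqref{S5} and \eqref{S9} of the supplement then keep $\widehat\rho_\tau-\rho$ bounded away from zero.

Next, place the sites on a circle, with weight $1/2$ on each neighbor and $\sigma_i=1$. The column sums of $\bm G$ equal $(1-\rho)^{-1}$, and
\[
G_{jj}\to\frac1{2\pi}\int_0^{2\pi}\frac{\cos t\,dt}{1-\rho\cos t}=\frac{(1-\rho^2)^{-1/2}-1}{\rho},
\qquad\text{so}\qquad
\kappa_n\to\frac{\rho+\sqrt{1-\rho^2}-1}{2}.
\]
The limiting exponent exceeds $0.79$ for every $\rho$. Table~\ref{tab} evaluates these formulas.

\begin{table}[ht]
\centering
\caption{Limiting exponent $1-\kappa$ of the direct estimator under Cauchy errors.}\label{tab}
\begin{tabular}{lccc}
\toprule
Network & $\rho=0.1$ & $\rho=0.5$ & $\rho=0.9$\\
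\midrule
Pairs & 0.900 & 0.500 & 0.100\\
Groups of three & 0.950 & 0.750 & 0.550\\
Groups of five & 0.975 & 0.875 & 0.775\\
Circle & 0.953 & 0.817 & 0.832\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec5}

The two forms of the SSoFQRM single out Cauchy errors. For these errors the uncorrected estimator is consistent, and on networks with no weight above $1/2$ it converges faster than $\sqrt n$. With a finite mean it is inconsistent, so a correction remains necessary in that case.

Several questions are left open. First, the results are asymptotic, and we claim neither finite-sample superiority nor optimality among all estimators. Second, condition $C_1$ excludes dense networks, including the inverse-distance weights in the simulations of \citet{Mutis}. Third, we have assumed $\rho>0$, bounded scores and a bounded number of components.

\newpage
\begin{center}\large Supplement\end{center}
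\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

In the following conditions, the constants $K\ge1$ and $p\in(1/2,1)$ do not depend on $n$.
\begin{itemize}
\item[$C_1$] $\max_i\sum_jG_{ij}^p\le K$, $\max_j\sum_iG_{ij}^p\le K$, and $\operatorname{tr}(\W^2)\ge n/K$.
\item[$C_2$] $M$, $|\mu_i|$, $\sigma_i$, $\sigma_i^{-1}$ and $\|z_i\|$ are at most $K$, and the eigenvalues of $n^{-1}\sum_iz_iz_i^\top$ are at least $1/K$.
\item[$C_3$] $\min_j\sum_iw_{ij}\ge1/K$.
\item[$C_4$] There is a vector $\theta_n$ such that $\mu_i+\sigma_iF^{-1}(\tau)=z_i^\top\theta_n$ for all $i$.
\item[$C_5$] $F$ has a bounded, continuous and positive density, and $t\Pr(\pm\epsilon_1>t)\to c_\pm<\infty$ as $t\to\infty$, with $c_++c_->0$.
\end{itemize}

To verify $C_1$ and $C_3$ for contiguity weights, let $\W$ be the row-normalized adjacency matrix of an undirected graph with degrees between $1$ and $D$. Then $\operatorname{tr}(\W^2)\ge n/D$, and the column sums are at least $1/D$. Each row or column of $\W^k$ has at most $D^k$ nonzero entries, whose sum is at most $D$ by reversibility. By H\"older's inequality, both sums in $C_1$ are at most $\sum_{k\ge1}\rho^{p(k-1)}D^{p+k(1-p)}$, which is finite for $p$ near one. The vector in $C_4$ solves \eqref{eq9}, and it is the solution we use whenever $C_4$ is assumed.

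\subsection*{Preliminary results}

Assume $C_1$ and $C_2$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, the sites, or the perturbation $\delta$ introduced below. By passing to subsequences we may take $M$ fixed. The matrices $(a_{ij})$, $(a_{ij}^p)$ and $(a_{ij}|\log a_{ij}|)$ have bounded row and column sums. Since $\bm G\ge\W+\rho\W^2$ entrywise, we have $cn\le B_n\le Cn$ and $c\le\kappa_n\le\rho$.

We use two published results. The convexity lemma \citep{Pollard} says that random convex functions on an open convex set, converging pointwise in probability to a deterministic limit, converge uniformly in probability on compact subsets. The inequality of \citet{vBE} says that $\E|\sum_j\xi_j|^\gamma\le2\sum_j\E|\xi_j|^\gamma$ for martingale differences $\xi_j$ and $1\le\gamma\le2$.

Write $\varphi=\varphi_\tau$ and $\psi(y)=\tau-\ind(y<0)$. The identity of \citet{Knight} is
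\begin{equation}\label{S1}
\varphi(y-w)-\varphi(y)=-w\psi(y)+\int_0^w\{\ind(y\le s)-\ind(y\le0)\}\,ds,\qquad y\ne0 .
\end{equation}
Subadditivity of $\varphi$ and condition $C_2$ give, respectively,
\begin{equation}\label{S2}
\varphi(y-w)-\varphi(y)\ge\tau_*|w|-\min(|y|,|w|),\qquad \sum_i|z_i^\top v|\ge K^{-2}n\|v\| .
\end{equation}
The solutions of \eqref{eq9} are the minimizers of $\sum_i\E\{\varphi(\mu_i+\sigma_i\epsilon_i-z_i^\top\theta)-\varphi(\mu_i+\sigma_i\epsilon_i)\}$. By \eqref{S2}, this convex function is positive outside a fixed ball. Hence $\theta_n$ exists, and $|m_i|+|\nu_i|\le C$.

Put $e_i=m_i+\sigma_i\epsilon_i$ and $S_i=(\W Y)_i=\nu_i+\sum_ja_{ij}\epsilon_j$, and define
\[
L(\delta,v)=\sum_i\varphi(e_i-\delta S_i-z_i^\top v),\qquad \ell(\delta)=\min_vL(\delta,v).
\]
The function $\ell$ is convex and is minimized by $\widehat\delta=\widehat\rho_\tau-\rho$. Split the residuals as
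\begin{equation}\label{S3}
e_i-\delta S_i=m_i-\delta\nu_i+\sum_jx_{ij},\qquad
x_{ii}=(\sigma_i-\delta d_i)\epsilon_i,\quad x_{ij}=-\delta a_{ij}\epsilon_j\ \ (j\ne i),
\end{equation}
and let $A(\delta)=\sum_{i,j}\varphi(x_{ij})$. For $|\delta|\le\delta_0=(1-\rho)/2$ we have $|\delta|G_{ii}\le1/2$, so that
\begin{equation}\label{S4}
A(\delta)-A(0)=\sum_j\{b_j\varphi(-\delta\epsilon_j)-\delta d_j\varphi(\epsilon_j)\}.
\end{equation}
This equals $\delta V_n$ when $\delta>0$. With $N=\sum_j|\epsilon_j|$, we also have, for every real $\delta$,
\begin{equation}\label{S5}
|\ell(\delta)-\ell(0)|\le|\delta|\sum_i|S_i|\le C|\delta|(n+N).
\end{equation}

The next three lemmas assume $C_5$ as well, so that $\Pr(|\epsilon_1|>t)\le C/t$ for all $t>0$.

\begin{lemma}\label{L1}
The variable $R_i=1+\sum_{j\ne i}a_{ij}|\epsilon_j|$ satisfies $\Pr(R_i>t)\le C/t$ for all $t>0$.
\end{lemma}

\begin{proof}
It is enough to consider large $t$. The probability that some $a_{ij}|\epsilon_j|$ exceeds $t$ is at most $C/t$. The sum $\sum_{j\ne i}\min(a_{ij}|\epsilon_j|,t)$ has mean at most $t^{1-p}\E|\epsilon_1|^p\sum_ja_{ij}^p\le Ct^{1-p}$ and variance at most $Ct$. Chebyshev's inequality completes the proof.
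\end{proof}

Call a positive sequence $\delta_n$ \emph{admissible} if $n\delta_n\to\infty$ and $\delta_n\log^2n\to0$. Let $\Delta_n=\sum_i\psi(e_i)z_i$ and $H_n=n^{-1}\sum_if_i(0)z_iz_i^\top$, where $f_i$ is the density of $e_i$. The eigenvalues of $H_n$ lie in $[c,C]$, and $\Delta_n=O_p(\sqrt n)$ by \eqref{eq9}.

\begin{lemma}\label{L2}
If $\delta_n$ is admissible, then $\sup_{|\delta|\le\delta_n}|\ell(\delta)-L(\delta,0)|=o_p(n\delta_n)$. If also $\sqrt n\,\delta_n\log n\to0$, then the minimizers of $L(\delta,\cdot)$ equal $H_n^{-1}\Delta_n/n+o_p(n^{-1/2})$, uniformly in $|\delta|\le\delta_n$.
\end{lemma}

\begin{proof}
Put $\zeta_n=n^{-1/2}+\delta_n\log n$ and fix $T\ge1$. Apply \eqref{S1} with $y=e_i$ and $w=z_i^\top v$, where $\|v\|\le T\zeta_n$. The sum of the integral terms has mean $nv^\top H_nv/2+o(n\zeta_n^2)$ and variance $O(n\zeta_n^3)$. The convexity lemma, used along subsequences on which $H_n$ converges, gives
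\begin{equation}\label{S6}
L(0,v)-L(0,0)=-v^\top\Delta_n+\tfrac n2v^\top H_nv+o_p(n\zeta_n^2)
\end{equation}
uniformly in $\|v\|\le T\zeta_n$.

To pass to $\delta\ne0$, use
\[
|\varphi(y-s-w)-\varphi(y-s)-\varphi(y-w)+\varphi(y)|\le\min(|s|,|w|)\,\ind(|y|\le|s|+|w|)
\]
with $s=\delta S_i$, so that $|s|\le C\delta_n(R_i+|e_i|)$. For large $n$, the indicator vanishes unless $|e_i|\le C\max(\delta_nR_i,T\zeta_n)$, and in that case $|s|\le C\delta_nR_i$. The variable $e_i$ has a bounded density and is independent of $R_i$. Given $R_i$, the expected supremum of the right side is therefore at most
\[
C\min(\delta_nR_i,T\zeta_n)\min\{1,\max(\delta_nR_i,T\zeta_n)\}\le CT\zeta_n\min(1,\delta_nR_i).
\]
Lemma~\ref{L1} gives $\E\min(1,\delta_nR_i)\le C\delta_n\log n$. Thus, for large $n$ and with $C$ free of $T$,
\begin{equation}\label{S7}
\E\sup_{|\delta|\le\delta_n,\ \|v\|\le T\zeta_n}|L(\delta,v)-L(\delta,0)-L(0,v)+L(0,0)|\le CTn\zeta_n\delta_n\log n .
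\end{equation}

The bound in \eqref{S7} is at most $CTn\zeta_n^2$, whereas the quadratic term in \eqref{S6} is at least $cT^2n\zeta_n^2$ on the sphere $\|v\|=T\zeta_n$. By convexity, all minimizers of all the functions $L(\delta,\cdot)$, $|\delta|\le\delta_n$, lie inside this sphere, with limiting probability arbitrarily close to one when $T$ is large. Hence $\ell(\delta)-L(\delta,0)=O_p(n\zeta_n^2)$ uniformly, and $n\zeta_n^2=o(n\delta_n)$ by admissibility. Under the additional assumption, \eqref{S7} is $o(1)$ and $n\zeta_n^2\to1$. The second claim follows by minimizing the quadratic in \eqref{S6}.
\end{proof}

The next lemma is the main step. Although $L(\delta,0)$ and $A(\delta)$ have infinite means, their difference is integrable and concentrates.

\begin{lemma}\label{L3}
Let $Z(\delta)=L(\delta,0)-A(\delta)-L(0,0)+A(0)$ and $\gamma=1/p\in(1,2)$. For $0<\delta\le\delta_0$, the mean $\Phi_n(\delta)=\E Z(\delta)$ is finite and $\E|Z(\delta)-\Phi_n(\delta)|^\gamma\le Cn\delta$.
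\end{lemma}

\begin{proof}
Put $k(y,x)=\min(|y|,|x|)\ind(xy<0)$, so that $\varphi(y+x)=\varphi(y)+\varphi(x)-k(y,x)$. Suppose that $y$ and $x$ are independent, with $\Pr(|y|>t)\le C/t$ and $\Pr(|x|>t)\le Ca/t$. Then
\[
\E\min(|y|,|x|)^\gamma\le Ca\int_0^\infty t^{\gamma-2}\min(1,C/t)\,dt\le Ca,
\]
that is, $\|\min(|y|,|x|)\|_\gamma\le Ca^p$. Adding the terms of \eqref{S3} one at a time expresses $Z=Z(\delta)$ as a constant plus finitely many terms $\pm k(y,x)$ of this type. So $Z$ has a finite moment of order $\gamma$.

Let $Z^{(j)}$ be $Z$ with $\epsilon_j$ replaced by zero, and put $y_{ij}=e_i-\delta S_i-x_{ij}$, which is independent of $\epsilon_j$. Then
\[
Z^{(j)}-Z=\sum_{i\ne j}k(y_{ij},x_{ij})+\{k(y_{jj},x_{jj})-k(m_j,\sigma_j\epsilon_j)\}.
\]
For $i\ne j$ we have $|y_{ij}|\le C(R_i+|\epsilon_i|)$, and so $\|k(y_{ij},x_{ij})\|_\gamma\le C(\delta a_{ij})^p$.

For the term in braces, put $g=1-\delta G_{jj}$. Then $k(gm_j,x_{jj})=g\,k(m_j,\sigma_j\epsilon_j)$ and $|y_{jj}-gm_j|\le C\delta R_j$. The map $k(\cdot,x)$ is $1$-Lipschitz and takes values in $[0,|x|]$. The term in braces is therefore bounded in absolute value by $C\delta+C\min(\delta R_j,|\epsilon_j|)$, and its norm is at most $C\delta^p$. Minkowski's inequality and $C_1$ now give $\|Z-Z^{(j)}\|_\gamma\le C\delta^p$.

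Because $Z^{(j)}$ does not involve $\epsilon_j$, the $j$th increment of the martingale $\E(Z\mid\epsilon_1,\dots,\epsilon_j)$ has norm at most $2\|Z-Z^{(j)}\|_\gamma$. The von Bahr--Esseen inequality yields the claim.
\end{proof}

For admissible $\delta_n$ we have $(n\delta_n)^p=o(n\delta_n)$. Lemmas~\ref{L2} and~\ref{L3} and \eqref{S4} therefore give
\begin{equation}\label{S8}
\ell(\delta_n)-\ell(0)=\delta_nV_n+\Phi_n(\delta_n)+o_p(n\delta_n).
\end{equation}
For Cauchy errors, $\Phi_n$ can be computed exactly from the following formula.

\begin{lemma}\label{L4}
Let $\epsilon_1,\dots,\epsilon_n$ be independent standard Cauchy variables, and let $m$ and $u_j$ be real numbers with $s=\sum_j|u_j|>0$. Put $J(m,s)=m\arctan(m/s)-(s/2)\log(m^2+s^2)$. Then
\[
\E\Big\{\varphi\Big(m+\sum_ju_j\epsilon_j\Big)-\sum_j\varphi(u_j\epsilon_j)\Big\}
=\Big(\tau-\frac12\Big)m+\frac1\pi\Big\{J(m,s)+\sum_j|u_j|\log|u_j|\Big\}.
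\]
\end{lemma}

\begin{proof}
Since $\varphi(y)=|y|/2+(\tau-1/2)y$, we need only treat absolute values. As $T\to\infty$,
\[
\E\min(|m+s\epsilon_1|,T)=\tfrac2\pi\{s\log T+s+J(m,s)\}+o(1).
\]
For $m=0$ this is a direct integration. The general case follows because the derivative of the left side in $m$ converges boundedly to $(2/\pi)\arctan(m/s)$. Now
\[
\Big|\min\Big(\Big|m+\sum_ju_j\epsilon_j\Big|,T\Big)-\sum_j\min(|u_j\epsilon_j|,T)\Big|
\le|m|+2\sum_{j<l}\min(|u_j\epsilon_j|,|u_l\epsilon_l|),
\]
as one sees by isolating the largest term. The right side is integrable, and $\sum_ju_j\epsilon_j$ has the law of $s\epsilon_1$. Dominated convergence gives the formula.
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{th:0}]
Take all curves equal to a given $x\in\mathcal K$, and put $q(\tau)=h_\tau(x)/(1-\rho_\tau)$. Then \eqref{eq3} reads $\Pr\{Y_i\le q(\tau)\}=\tau$. So $q$ is continuous and strictly increasing, and $Y_1$ has the law of $q(U_1)$. With $\bm D=\operatorname{diag}(\rho_{U_i})$, equation \eqref{eq2} gives
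\[
Y_i=\sum_jP_{ij}\,q(U_j),\qquad \bm P=(\mathbb I_n-\bm D\W)^{-1}(\mathbb I_n-\bm D).
\]
The matrix $\bm P$ has unit row sums. By irreducibility and the bounds on $\rho_\tau$, its entries exceed a nonrandom $c>0$.

Suppose that $q^+=\sup q<\infty$. The event $Y_1>q(1-t)$ requires $U_j>1-t$ for some $j$. It also requires $q^+-q(U_l)\le\{q^+-q(1-t)\}/c$ for every $l$. By independence, as $t\to0$,
\[
t=\Pr\{Y_1>q(1-t)\}\le nt\Pr\big[q^+-q(U_1)\le\{q^+-q(1-t)\}/c\big]=o(t),
\]
which is impossible. Thus $q$ is unbounded above, and likewise below. The lag $(\W Y)_1$ lies between $\min_jq(U_j)$ and $\max_jq(U_j)$, so its support is unbounded in both directions. For $\tau<\tau'$, the affine function $(\rho_{\tau'}-\rho_\tau)s+h_{\tau'}(x)-h_\tau(x)$ of $s$ is nonnegative on that support. Hence $\rho_{\tau'}=\rho_\tau$.

The weights $P_j=P_{1j}\in(0,1)$ are now deterministic. The ratio $\log P_1/\log P_2$ is a positive analytic function of $\rho\in(0,1)$ that tends to zero as $\rho\to0$. It is therefore rational for only countably many $\rho$, and we exclude those values.

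The remaining step is a classical type of argument for identically distributed linear forms \citep[see][]{KLR}. The characteristic function $\chi$ of $q(U_1)$ satisfies $\chi(t)=\prod_j\chi(P_jt)$. It has no zeros, since a smallest positive zero would produce a smaller one. Thus $g(s)=e^{-s}\log\chi(e^s)$ is continuous and solves
\[
g(s)=\sum_jP_j\,g(s+\log P_j).
\]
The shifts generate a dense subgroup of $\mathbb R$. In that case, by the theorem of \citet{CD}, every nonnegative continuous solution is a mixture of solutions of the form $e^{\lambda s}$ with $\lambda$ real. Here $\sum_jP_j^{1+\lambda}=1$ forces $\lambda=0$. So every real continuous solution bounded on one side is constant. In particular, $\operatorname{Re}g\le0$ is constant.

It follows that $q(U_1)-q(U_2)$ is Cauchy, and symmetrization gives $\Pr\{|q(U_1)|>y\}\le C/y$. Consequently $\chi(t)-1=O\{t\log(1/t)\}$, and $g_2=\operatorname{Im}g$ satisfies $g_2(s)=t^{-1}\E\sin\{tq(U_1)\}+o(1)$ as $t=e^s\to0$. For fixed $r$ we have $|e^{-r}\sin(e^ry)-\sin y|\le C_r\min(1,|y|^3)$, and $\E\min\{1,|tq(U_1)|^3\}=O(t)$. So the solution $g_2(s+r)-g_2(s)$ is bounded as $s\to-\infty$. The averaging equation extends this bound to all $s$, and the difference is therefore constant in $s$. Hence $g_2$ is affine, and its slope is zero because $\sum_jP_j\log P_j\ne0$.

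This shows that $q(U_1)$ is Cauchy. Thus \eqref{eq4} holds with the affine functionals $\mu=h_{1/2}$ and $\sigma=h_{3/4}-h_{1/2}$. For the converse, $(\mathbb I_n-\rho\W)^{-1}$ has nonnegative entries, and locations and scales both add in sums of independent Cauchy variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
(i) Here $N/n\to\infty$ in probability. We first show, using neither $C_3$ nor the restriction on $\tau$, that for each fixed $|\delta|\le\delta_0$,
\begin{equation}\label{S9}
\ell(\delta)=A(\delta)+o_p(N).
\end{equation}
Fix $\eta\in(0,1)$ and $T>0$. Call site $j$ \emph{large} if $|\epsilon_j|>T$, and let $\bar F_T$ be the probability of this event. Put $\mathcal N_i=\{i\}\cup\{j:a_{ij}\ge\eta\}$. Each of these sets has at most $C/\eta$ elements, and each site belongs to at most $C/\eta$ of them. Call $(i,j)$ \emph{good} if $j$ is the only large site in $\mathcal N_i$, and \emph{bad} otherwise.

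There are three kinds of contribution to $N^{-1}\sum_{\rm bad}|x_{ij}|$. Pairs with $j$ not large contribute at most $CTn/N$. Pairs with $j\notin\mathcal N_i$ contribute at most $C\eta^{1-p}$. For the remaining pairs, $\mathcal N_i$ contains a large site $l\ne j$. Independence and exchangeability give
\[
\E\frac{|\epsilon_j|\ind(|\epsilon_l|>T)}{N}\le\bar F_T\,\E\frac{|\epsilon_j|}{N-|\epsilon_l|}=\frac{\bar F_T}{n-1},
\]
so their expected contribution is at most $C\bar F_T/\eta$.

Each row has at most one good pair. Put $y_i=x_{ij}$ if $(i,j)$ is good, and $y_i=0$ if row $i$ has no good pair. The proportion of nonzero $y_i$ is at most $C\bar F_T/\eta+o_p(1)$. When this proportion is below $\tau_*K^{-3}$, \eqref{S2} shows that $v=0$ minimizes $\sum_i\varphi(y_i-z_i^\top v)$. This is the familiar insensitivity of $\ell_1$ fitting to sparse gross errors \citep[compare][]{CT}. Since $\varphi$ is $1$-Lipschitz, we then have
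\[
|\ell(\delta)-A(\delta)|\le Cn+2\sum_{\rm bad}|x_{ij}|.
\]
Letting $n\to\infty$, then $T\to\infty$, and then $\eta\to0$ proves \eqref{S9}.

By $C_3$, $b_j\ge K^{-2}$. Relations \eqref{eq8} and \eqref{S4} give
\[
A(\delta)-A(0)\ge|\delta|\{\tau_*-\rho w^*(1-\tau_*)\}K^{-2}N.
\]
Thus $\ell(\pm\delta)>\ell(0)$ with probability tending to one, for each $0<\delta\le\delta_0$. Convexity yields $\widehat\delta\xrightarrow{p}0$.

(ii) Under $C_4$, $e_i=\sigma_i\{\epsilon_i-F^{-1}(\tau)\}$. So $\E\psi(e_i)=0$ and $\E\{\psi(e_i)S_i\}=d_i\,\E\varphi\{\epsilon_1-F^{-1}(\tau)\}$. For $\delta>0$, \eqref{S1} gives
\[
\E\{L(\delta,0)-L(0,0)\}\le-cn\delta+\delta\sum_i\E\{|S_i|\ind(|e_i|\le\delta|S_i|)\}.
\]
The $S_i$ are uniformly integrable, because the rows of $(a_{ij})$ have bounded sums. As $F$ is continuous, the last expectations tend to zero uniformly as $\delta\to0$. So the left side is at most $-cn$ for some fixed $\delta=\delta_1>0$.

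Replacing each $\epsilon_j$ by $\epsilon_j\ind(|\epsilon_j|\le T)$ changes $L(\delta_1,0)-L(0,0)$ by at most $C\sum_j|\epsilon_j|\ind(|\epsilon_j|>T)$. The truncated version changes by at most $CT$ when one error is altered, so its variance is $O(nT^2)$. Hence $L(\delta_1,0)-L(0,0)$ equals its mean plus $o_p(n)$.

By \eqref{S2}, a minimizer $\widetilde v$ of $L(0,\cdot)$ is $O_p(1)$. Convexity then gives
\[
\ell(0)\ge L(0,0)-\widetilde v^\top\sum_i\psi(e_i)z_i=L(0,0)-O_p(\sqrt n).
\]
Therefore $\ell(\delta_1)\le\ell(0)-cn$ with probability tending to one. On this event $\widehat\delta>0$ by convexity, and \eqref{S5} gives $\widehat\delta\ge cn/\{C(n+N)\}$. Since $N/n\to\E|\epsilon_1|$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
We have $\kappa>0$ because $\kappa_n\ge c$. Shifting the errors changes neither $c_\pm$ nor $\kappa_n$, so we may assume $F^{-1}(\tau)=0$. Then $m_i=0$.

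The tails of $\varphi(\epsilon_1)$ and $\varphi(-\epsilon_1)$ are asymptotic to $\lambda_\tau/t$ and $\lambda_{1-\tau}/t$. Truncating these variables at $n\log n$ alters $V_n$ with probability $O(1/\log n)$ and leaves a variance of order $n^2\log n$. Computing the truncated means gives
\[
V_n=\lambda_{1-\tau}B_n\log n\,\{1-\kappa+o_p(1)\}.
\]

We next evaluate $\Phi_n$. Put $y'_{ij}=x_{ii}+\sum_{l<j,\,l\ne i}x_{il}$. With $k$ as in the proof of Lemma~\ref{L3},
\[
Z(\delta)=-\sum_i\sum_{j\ne i}k(y'_{ij},x_{ij})+O(n\delta),
\]
where the remainder is bounded deterministically. For $a=\delta a_{ij}>0$, independence gives
\[
\E k(y'_{ij},x_{ij})=\int_0^\infty\{\Pr(y'_{ij}>t)\Pr(a\epsilon_j>t)+\Pr(y'_{ij}<-t)\Pr(a\epsilon_j<-t)\}\,dt .
\]
For fixed small $\eta$, the ranges $t<a/\eta$ and $t>\eta$ contribute at most $Ca/\eta$. Between them, $t\Pr(\pm a\epsilon_j>t)/a$ is close to $c_\pm$. Since $|y'_{ij}-x_{ii}|\le\delta R_i$, the probabilities $\Pr(y'_{ij}>t)$ and $\Pr(y'_{ij}<-t)$ are there close to $1-\tau$ and $\tau$. These approximation errors vanish uniformly as $\delta\to0$ and then $\eta\to0$. So $\E k(y'_{ij},x_{ij})=\{\lambda_{1-\tau}+o(1)\}a\log(1/a)$ uniformly. Summing, and using $\sum_ja_{ij}|\log a_{ij}|\le C$, we obtain
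\[
\Phi_n(\delta)=\{\lambda_{1-\tau}+o(1)\}B_n\,\delta\log\delta\qquad(\delta\to0),
\]
uniformly in $n$.

For each $s\in(0,1)$, \eqref{S8} now becomes
\[
\ell(n^{-s})-\ell(0)=\lambda_{1-\tau}B_nn^{-s}\log n\,\{1-\kappa-s+o_p(1)\}.
\]
The following statements therefore hold with probability tending to one. If $s<1-\kappa$, then $\ell(n^{-s})>\ell(0)$, so $\widehat\delta<n^{-s}$ by convexity. If $1-\kappa<s<s'<1$, then $\ell(n^{-s})<\ell(n^{-s'})$, so $\widehat\delta>n^{-s'}$. Letting $s$ and $s'$ approach $1-\kappa$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}]
The Cauchy law satisfies $C_5$. Boundedness of $\Gamma_n$, $\omega_j^\pm$, $\varsigma_n$ and $\log\Omega_n$ follows from the bounds in the preliminary results. Put $s_i=\sum_{j\ne i}a_{ij}$, so that $\sum_is_i=B_n$. By Lemma~\ref{L4} and \eqref{S3}, for $0\le\delta\le\delta_0$,
\begin{align*}
\pi\,\E\{L(\delta,0)-A(\delta)\}=\sum_i\Big[&\pi(\tau-\tfrac12)(m_i-\delta\nu_i)+J\{m_i-\delta\nu_i,\ \sigma_i+\delta(s_i-d_i)\}\\
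&+(\sigma_i-\delta d_i)\log(\sigma_i-\delta d_i)+\sum_{j\ne i}\delta a_{ij}\log(\delta a_{ij})\Big].
\end{align*}
The partial derivatives of $J$ at $(m_i,\sigma_i)$ are $\arctan(m_i/\sigma_i)$ and $-1-\log r_i$. A Taylor expansion of the first three terms gives
\begin{equation}\label{S10}
\Phi_n(\delta)=\frac{B_n}{\pi}\,\delta(\log\delta-1+\Gamma_n)+O(n\delta^2).
\end{equation}

Next we study $\Xi_n=(1-\kappa_n)\log n-\Gamma_n-\pi V_n/B_n$. In terms of the positive and negative parts of the errors,
\[
\frac{\pi V_n}{B_n}=\frac\pi n\sum_j(\omega_j^+\epsilon_j^++\omega_j^-\epsilon_j^-),\qquad
\frac1n\sum_{j,\pm}\omega_j^\pm=1-\kappa_n .
\]
We use the standard expansion, as $t\to0$,
\[
\int_0^\infty\frac{e^{\ii tx}-1}{\pi(1+x^2)}\,dx=-\frac{|t|}2+\frac{\ii t}\pi(1-\gamma_E-\log|t|)+O(t^2).
\]
Apply it at the points $\pi t\omega_j^\pm/n$ and multiply over $j$. For fixed $t\ne0$, this gives
\begin{align*}
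\log\E e^{\ii t\pi V_n/B_n}={}&-\frac\pi2\varsigma_n|t|+\ii t(1-\kappa_n)(\log n+1-\gamma_E-\log\pi-\log|t|)\\
&-\frac{\ii t}n\sum_{j,\pm}\omega_j^\pm\log|\omega_j^\pm|+O(n^{-1}\log^2n).
\end{align*}
Thus $\Lambda_n=\log\Omega_n-\Xi_n$ has characteristic function
\[
\exp\{-\pi\varsigma_n|t|/2-\ii(1-\kappa_n)t\log|t|\}+o(1).
\]
It converges in law to $\Lambda$ whenever $(\kappa_n,\varsigma_n)\to(\kappa,\varsigma)$. Every subsequence has a further subsequence of this kind, so $\Xi_n=O_p(1)$.

For each $x>0$, the sequence $xn^{\kappa_n-1}$ is admissible, since $c\le\kappa_n\le\rho$. By \eqref{S8} and \eqref{S10},
\[
Q_n(x):=\frac{\pi n^{1-\kappa_n}}{B_n}\{\ell(xn^{\kappa_n-1})-\ell(0)\}=x\log x-x-x\,\Xi_n+o_p(1).
\]
The convexity lemma, applied to $Q_n(x)+x\,\Xi_n$, makes the remainder uniform on compact subsets of $(0,\infty)$. The function $x\log x-x-x\,\Xi_n$ has its minimum at $e^{\Xi_n}$. At $e^{\Xi_n\pm\eta}$ it exceeds that minimum by at least $c_\eta e^{\Xi_n}$, where $c_\eta>0$ for each $\eta>0$. Since $\Xi_n=O_p(1)$ and $\ell$ is convex, $n^{1-\kappa_n}\widehat\delta$ lies between $e^{\Xi_n-\eta}$ and $e^{\Xi_n+\eta}$ with probability tending to one. Hence
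\[
n^{1-\kappa_n}\widehat\delta=\{1+o_p(1)\}e^{\Xi_n}=\{1+o_p(1)\}\,\Omega_ne^{-\Lambda_n},
\]
which gives all the assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
There is an $s\in(1/2,1)$ such that $\Pr(|\widehat\delta|\le n^{-s})\to1$. Lemma~\ref{L2}, with $\delta_n=n^{-s}$, shows that the minimizers of $L(\widehat\delta,\cdot)$ and $L(0,\cdot)$ differ by $o_p(n^{-1/2})$. The claim follows because the empirical eigenfunctions are orthonormal.
\end{proof}

\end{document}
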